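# The Price of One Bandwidth in KCal: Cross-Validation Doubles the Dimension in the Worst-Case Calibration Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

KCal calibrates a neural network by running a kernel classifier on a $d$-dimensional embedding. Its full calibration guarantee assumes a prescribed bandwidth, whereas the algorithm selects the bandwidth by cross-validating the log loss. This paper shows that the selection step changes the rate. Consider the Gaussian kernel, a fixed embedding with $d\ge3$, and compactly supported $\alpha$-Hölder class densities with $0<\alpha\le2$. A prescribed bandwidth gives mean calibration error $O(n^{-\alpha/(2\alpha+d)})$. Leave-one-out tuning of the log loss or the Brier score gives worst-case error of exact order $n^{-\alpha/(2\alpha+2d)}$. This is one end of a sharp trade-off between score and calibration, which no bandwidth and no linear projection can avoid. For $\alpha\le1$ and densities bounded away from zero, log-loss tuning obeys the same lower bound in the supremum norm. Finally, when $\alpha$ is known, combining two bandwidths removes the trade-off.

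## 1 Introduction

Decisions in medicine and other high-stakes fields often depend on every entry of a predicted probability vector. Full calibration asks that, given this vector, the label be distributed accordingly. Let $Z\in\mathbb R^d$ be the embedding of an input, $Y\in[K]$ its label, and $p_k(z)=\mathbb P\{Y=k\mid Z=z\}$.

**Definition 1 (Full Calibration Error).** For a predictor $q:\mathbb R^d\to\Delta^{K-1}$,
$$\mathrm{Cal}(q)=\mathbb E\sum_k\big|\mathbb P\{Y=k\mid q(Z)\}-q_k(Z)\big|.$$
We write $\mathrm{Cal}_\infty(q)$ for the essential supremum of the summand over $Z$ and $k$.

A constant predictor can be perfectly calibrated, so we also track proper scores.

**Definition 2 (Excess Scores).** $\mathrm{Br}(q)=\mathbb E|q(Z)-p(Z)|_2^2$ and $\mathrm{Log}(q)=\mathbb E\,\mathrm{KL}(p(Z)\,\|\,q(Z))$.

For a learned predictor, these quantities are conditional on the sample. The inequalities of Jensen and Pinsker give
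$$\mathrm{Cal}(q)\le\mathbb E|q(Z)-p(Z)|_1\le\sqrt{K\,\mathrm{Br}(q)},\qquad \mathrm{Br}(q)\le\mathrm{Log}(q).\tag{1}$$

Lin, Trivedi and Sun (2023) introduced KCal and gave two guarantees in terms of the smallest class count $m$. Their *pointwise theorem* (their Theorem 3.3) treats twice differentiable densities and gives error close to $m^{-2/(d+4)}$. Their *uniform theorem* (their Theorem 3.4) treats Hölder densities bounded away from zero and gives $\mathrm{Cal}_\infty=O((\log m/m)^{\alpha/(2\alpha+d)})$. Both prescribe the order of the bandwidth. Their algorithm instead chooses it by cross-validation.

One might expect tuning to do at least as well as a formula. However, a proper score can favor a bandwidth that calibrates polynomially worse.

**Summary of Contributions** (Gaussian kernel, fixed embedding, $d\ge3$):

- For compactly supported $\alpha$-Hölder densities with $\alpha\le2$, we determine the trade-off between excess score and calibration. The lower bound holds simultaneously for all bandwidths and linear projections.
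- Over this class, leave-one-out tuning has worst-case calibration error $\Theta(n^{-\alpha/(2\alpha+2d)})$. For $\alpha=2$, one fixed distribution attains this exponent.
- Under the assumptions of the uniform theorem, with $\alpha\le1$, log-loss tuning can give $\mathrm{Cal}_\infty\ge cn^{-\alpha/(2\alpha+2d)}$.
- A two-bandwidth variant that uses $\alpha$ attains the better score and the better mean calibration error at once.

## 2 Related Work

**Rates under different losses:** Hellinger and $L^1$ losses behave differently where a density is small (Birgé, 1986). The closest result to ours is Example 3 of Bilodeau, Foster and Roy (2023). For Hölder conditional probabilities, they obtain the minimax log-loss rate $n^{-\alpha/(\alpha+d)}$ up to logarithms and contrast it with the total variation rate. That contrast underlies our first example. It does not by itself bound calibration error from below, because a predictor far from $p$ can be calibrated.

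**Cross-validation:** Chow, Geman and Wu (1983) and Hall (1987) study likelihood cross-validation for density estimation. Hall and Kang (2005) study bandwidths for classification error. Oracle inequalities compare the selected parameter with the best one under the tuning loss (van der Laan et al., 2004; Conn and Li, 2017; Azadkia, 2019). Our lower bounds arise even though tuning succeeds in that sense.

**Calibration and scores:** Błasiok et al. (2023) relate optimization of a proper loss to smooth calibration. Sun, Song and Hero (2023) balance calibration and sharpness for binning, and Hu, Tian and Yang (2026) obtain an optimal online trade-off. Zhou, Popordanoska and Blaschko (2026) report that likelihood tuning undersmooths when a kernel is used to *measure* calibration. We know of no earlier determination of the calibration rate of a cross-validated kernel classifier.

**Use of several bandwidths:** Comparing estimates across bandwidths is classical (Lepski, Mammen and Spokoiny, 1997), and Patschkowski and Rohde (2016) adapt the bandwidth to low-density regions. Our repair is a simple construction in this spirit.

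## 3 KCal with a Tuned Bandwidth

Section 3.1 fixes the setting, and Section 3.2 gives three lemmas about the kernel classifier. Section 3.3 states the main results, Section 3.4 gives the repair, and Section 3.5 compares the guarantees. All proofs are in the Appendix.

### 3.1 Setting

The calibration set $(Z_i,Y_i)_{i\le n}$ is i.i.d. For a positive semidefinite matrix $\Lambda$, write $|x|_\Lambda^2=x^\top\Lambda x$ and
$$W_j^\Lambda(z)=\frac{e^{-|z-Z_j|_\Lambda^2/2}}{\sum_l e^{-|z-Z_l|_\Lambda^2/2}},\qquad \hat p_{\Lambda,k}(z)=\sum_jW_j^\Lambda(z)\mathbf 1\{Y_j=k\}.$$
KCal with bandwidth $b$, denoted $\hat p_b$, has $\Lambda=b^{-2}I$. A further linear projection $\Pi$ gives $\Lambda=b^{-2}\Pi^\top\Pi$.

Let $\hat p_b^{(-i)}$ omit observation $i$. The leave-one-out log loss is
$$\mathrm{CV}(b)=-\frac1n\sum_i\log\hat p^{(-i)}_{b,Y_i}(Z_i).$$
Brier tuning averages $|\hat p_b^{(-i)}(Z_i)-e_{Y_i}|_2^2$ instead, where $e_k$ is the $k$th basis vector. A *tuned bandwidth* is any measurable $\hat b\in(0,\infty)$ with $\mathrm{CV}(\hat b)\le\inf_b\mathrm{CV}(b)+1/n$.

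Let $g$ be the density of $Z$, and put $g_k=p_kg$. Throughout, $d\ge3$, $K\ge2$ and $0<\alpha\le2$. The class $\mathcal P_\alpha$ consists of the distributions for which:

- each $g_k$ vanishes outside $[0,1]^d$ and has $C^\alpha(\mathbb R^d)$ norm at most $H$ (for $\alpha>1$, this means an $(\alpha-1)$-Hölder gradient);
- each class has probability at least $1/(2K)$.

Here $H$ is any sufficiently large constant. The positive constants $c,C$ depend only on $d,K,\alpha,H$, and $n$ is always sufficiently large. Let $\Omega$ be the event that every class occurs in the sample. Its complement has exponentially small probability, and the log loss is infinite there.

### 3.2 Bias, Resolution and Noise

Let $\kappa_b$ be the density of $N(0,b^2I)$. Define
$$\hat g_{b,k}(z)=\frac1n\sum_j\mathbf 1\{Y_j=k\}\kappa_b(z-Z_j),\qquad D(x,y)=x\log\frac xy-x+y\ge0.$$

**Lemma 3.1.** On $\mathcal P_\alpha$, for $0<b\le1$,
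$$\mathbb E\int|\hat g_{b,k}-g_k|\le C\Big(b^\alpha+\frac1{\sqrt{nb^d}}\Big),\qquad \mathbb E\Big[\mathbf 1_\Omega\int D(g_k,\hat g_{b,k})\Big]\le C\Big(b^\alpha+\frac1{nb^d}\Big).$$
The first bound also holds for $\mathbb E\,\mathrm{Cal}(\hat p_b)$, and the second for $\mathbb E[\mathbf 1_\Omega\mathrm{Log}(\hat p_b)]$.

The two bounds are balanced at different bandwidths:
$$b_{\rm cal}=n^{-1/(2\alpha+d)},\qquad b_{\rm score}=n^{-1/(\alpha+d)}.$$
The next two lemmas show that this conflict is real. Fix a smooth $\mathbb Z^d$-periodic function $u$ with values in $[0,1]$. Let it equal $1$ within distance $1/10$ of $\mathbb Z^d$ and $0$ beyond distance $1/5$.

**Lemma 3.2 (Resolution).** Suppose $g\ge a$ and $p_1(z)=(1+u(z/\delta))/16$ on a cube $B\subset[0,1]^d$ of side $\ell\ge10\delta$. For every sample in $[0,1]^d$ and every $\Lambda$,
$$\mathrm{Br}(\hat p_\Lambda)<ca\ell^d\quad\Longrightarrow\quad\Lambda\succeq c\ell^d\delta^{-2}I.$$

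Fix a small closed ball $A$ whose concentric double $2A$ lies in $(0,1/2)^d$.

**Lemma 3.3 (Noise).** Suppose $g$ is supported in $[0,1]^d$ and bounded above, $g$ is bounded below on $2A$, and $1/16\le p_1\le15/16$. Let $(\log^2n/n)^{1/d}\le h\le\log^{-2}n$. With probability at least $1-C/n$, every $\Lambda\succeq h^{-2}I$ satisfies
$$\int_A|\hat p_{\Lambda,1}-p_1|\,dz\ge c(nh^d)^{-1/2}.$$
Here the constants also depend on the two bounds for $g$.

### 3.3 Theoretical Analysis: Tuning Has a Price

Our first example has two regions. One has little mass and a fine pattern of label probabilities. The other has most of the mass and constant label probabilities. A good score requires resolving the pattern, and the narrow kernel this needs makes the predictions in the second region fluctuate. Those fluctuations are miscalibration.

**Theorem 3.4 (Sharp trade-off).** Let $n^{-\alpha/(\alpha+d)}\le\rho\le c\,n^{-\alpha/(2\alpha+d)}$.

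(a) Some distribution in $\mathcal P_\alpha$ has the following property. With probability at least $1-C/n$, simultaneously for all $\Lambda\succeq0$,
$$\mathrm{Br}(\hat p_\Lambda)\le\rho\quad\Longrightarrow\quad\mathrm{Cal}(\hat p_\Lambda)\ge c\,(n\rho^{d/\alpha})^{-1/2}.$$

(b) On all of $\mathcal P_\alpha$, the bandwidth $b=\rho^{1/\alpha}$ gives
$$\mathbb E[\mathbf 1_\Omega\mathrm{Log}(\hat p_b)]\le C\rho,\qquad\mathbb E\,\mathrm{Cal}(\hat p_b)\le C(n\rho^{d/\alpha})^{-1/2}.$$

By (1), both parts hold for either score. Part (a) covers even an oracle that chooses $\Lambda$ knowing both the sample and the distribution. Leave-one-out tuning lands at the end of this curve where calibration is worst.

**Theorem 3.5 (Exact rate after tuning).** For log-loss or Brier tuning,
$$c\,n^{-\frac{\alpha}{2\alpha+2d}}\le\sup_{\mathcal P_\alpha}\mathbb E\,\mathrm{Cal}(\hat p_{\hat b})\le C\,n^{-\frac{\alpha}{2\alpha+2d}}.$$

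The hard distribution need not change with $n$.

**Theorem 3.6 (One fixed distribution).** There is a distribution with compactly supported, twice continuously differentiable class densities for which, under either tuning loss and with probability tending to one,
$$\hat b=n^{-\frac1{d+2}+o(1)},\qquad\mathrm{Cal}(\hat p_{\hat b})=n^{-\frac1{d+2}+o(1)}.$$
On the same distribution, $b=n^{-1/(d+4)}$ gives $\mathbb E\,\mathrm{Cal}(\hat p_b)=O(n^{-2/(d+4)})$.

This distribution meets the density assumptions of the pointwise theorem. The uniform theorem also requires a positive lower bound on the densities, which we read as holding on their common support. In that setting tuning can fail by oversmoothing, because a narrow peak matters little to the score but determines the supremum error.

**Theorem 3.7 (Densities bounded below).** Let $\alpha\le1$ and $K=2$. There are distributions $P_n$ with $Z$ uniform on $[0,1]^d$ whose class densities, on this cube, lie in $[1/2,2]$ and have uniformly bounded $\alpha$-Hölder norms, and for which log-loss tuning gives
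$$\mathrm{Cal}_\infty(\hat p_{\hat b})\ge c\,n^{-\frac{\alpha}{2\alpha+2d}}$$
with probability at least $3/4$. On the same distributions, $b=(\log n/n)^{1/(2\alpha+d)}$ gives $\mathrm{Cal}_\infty(\hat p_b)\le Cb^\alpha$ with probability tending to one.

### 3.4 A Repair with Two Bandwidths

Put $\eta=(b_{\rm score}/b_{\rm cal})^\alpha\le1$. For each $z$ and $k$, let $\tilde g_k(z)$ be the point nearest to $\hat g_{b_{\rm cal},k}(z)$ in the interval
$$\big[\hat g_{b_{\rm score},k}(z)/(1+\eta),\ (1+\eta)\,\hat g_{b_{\rm score},k}(z)\big].$$
Predict $\tilde p_k=\tilde g_k/\sum_l\tilde g_l$. This uses the same stored points and distances as KCal.

**Theorem 3.8.** On $\mathcal P_\alpha$,
$$\mathbb E[\mathbf 1_\Omega\mathrm{Log}(\tilde p)]\le Cn^{-\frac\alpha{\alpha+d}},\qquad\mathbb E\,\mathrm{Cal}(\tilde p)\le Cn^{-\frac\alpha{2\alpha+d}}.$$

### 3.5 Comparison with the Existing Guarantees

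The table collects the worst-case bounds over $\mathcal P_\alpha$.

| Method | Excess Brier score | Calibration error |
|---|---|---|
| Prescribed bandwidth $b_{\rm cal}$ | $O(n^{-\alpha/(2\alpha+d)})$ | $O(n^{-\alpha/(2\alpha+d)})$ |
| Tuned bandwidth | $O(n^{-\alpha/(\alpha+d)})$ | $\Theta(n^{-\alpha/(2\alpha+2d)})$ |
| Two bandwidths | $O(n^{-\alpha/(\alpha+d)})$ | $O(n^{-\alpha/(2\alpha+d)})$ |

At $\alpha=2$ and KCal's default $d=32$, tuning lowers the calibration exponent from $1/18$ to $1/34$. The results do not contradict the theorems of Lin et al. They show that those rates do not carry over to the tuned bandwidth.

Our lower bounds fix the embedding, as their theorems do, apart from the linear maps allowed in Theorem 3.4. A nonlinear projection adapted to the distribution may avoid our examples. Lin et al. do not specify a number of folds. Theorems 3.5–3.7 treat leave-one-out with near-global minimization, while Theorem 3.4 applies to every selection scheme.

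## 4 Conclusion

Over compactly supported Hölder densities, one Gaussian kernel cannot attain both the score rate of cross-validation and the calibration rate of the prescribed bandwidth. Leave-one-out tuning favors the score, which replaces $d$ by $2d$ in the worst-case calibration rate. Two bandwidths attain both rates. We have not proved an upper bound matching Theorem 3.7, nor made the repair adaptive to $\alpha$.

# Appendix

**Overview of Appendices:** Appendix A proves the three lemmas and the trade-off. Appendix B treats the tuned bandwidth. Appendix C analyzes the repair.

## A Proofs for an Arbitrary Kernel Metric

### A.1 Proof of Lemma 3.1

Fix $k$. Write $f=g_k$, $\hat f=\hat g_{b,k}$ and $\bar f=f*\kappa_b$. As a function of $z$, the difference $f(z+x)+f(z-x)-2f(z)$ is bounded by $C|x|^\alpha$ and supported on a set of volume at most $3$. Hence
$$\|\bar f-f\|_\infty+\|\bar f-f\|_1\le Cb^\alpha.$$
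Also $\mathrm{Var}\,\hat f(z)\le C\bar f(z)/(nb^d)$, and Gaussian decay gives $\int\bar f^{1/2}\le C$. This proves the first bound.

For the second, we use a standard covering argument (Györfi et al., 2002, Chapter 5). For $v\le\sqrt d$, partition $[0,1]^d$ into at most $Cv^{-d}$ cubes $Q$ of diameter at most $v$, and put $\nu_Q=\int_Qf$. Taking $v=b$ gives $\bar f\ge cb^{-d}\nu_Q$ on $Q$, so
$$\int f/\bar f\le C.\tag{2}$$
If $r(z)$ is the distance from $z$ to the nearest class-$k$ observation, then
$$\int f(z)\,\mathbb P\{r(z)>v\}\,dz\le\sum_Q\nu_Qe^{-n\nu_Q}\le\frac C{nv^d}.\tag{3}$$

Let $\Omega_k$ be the event that class $k$ occurs, and let $\psi(x)=x-1-\log x$. On $\Omega_k$,
$$\int D(f,\hat f)=\int f\log\frac f{\bar f}+\int f\,\psi\Big(\frac{\hat f}{\bar f}\Big)+\int\hat f\Big(1-\frac f{\bar f}\Big).$$
The last term has mean zero and vanishes off $\Omega_k$. The first is at most $\int f(f-\bar f)/\bar f\le Cb^\alpha$ by (2).

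For the middle term, fix $z$ and put $S=n(2\pi b^2)^{d/2}\hat f(z)$ and $G=\mathbb ES$. Since $S$ is a sum of independent variables in $[0,1]$, we have $\mathrm{Var}\,S\le G$ and $\mathbb P\{S<G/2\}\le e^{-G/8}$. If $S\ge G/2$, then $\psi(S/G)\le2(S/G-1)^2$. Otherwise,
$$\psi(S/G)\le\log(G/S)\le\log_+G+r^2/(2b^2).$$
Therefore
$$\mathbb E[\mathbf 1_{\Omega_k}\psi(S/G)]\le C/G+b^{-2}\,\mathbb E[\mathbf 1_{\Omega_k}(r^2-b^2)_+].$$
Integrate against $f$. By (2), the first part contributes at most $C/(nb^d)$. On $\Omega_k$ we have $r\le\sqrt d$ throughout the cube. By (3) and $d\ge3$, the second part contributes at most
$$\frac{C}{nb^2}\int_b^\infty v^{1-d}\,dv\le\frac C{nb^d}.$$
Since $D\ge0$ and $\Omega\subset\Omega_k$, the second bound follows.

Finally, for nonnegative functions $x_k$ and $q_k=x_k/\sum_lx_l$,
$$g\,|q-p|_1\le2\sum_k|x_k-g_k|,\qquad g\,\mathrm{KL}(p\|q)=\sum_kD(g_k,x_k)-D\Big(g,\sum_kx_k\Big).\tag{4}$$
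Together with (1), this gives the statements about $\hat p_b$. ∎

### A.2 Proof of Lemma 3.2

If class 1 is absent, then $\mathrm{Br}\ge a\ell^d/256$, so assume it is present. Let $v$ be a unit eigenvector for the smallest eigenvalue $\lambda$ of $\Lambda$, and put $F=\log\hat p_{\Lambda,1}$.

Along a line $z+tv$, the terms quadratic in $t$ cancel between numerator and denominator. Thus $F(z+tv)$ is a difference of two functions of the form
$$G(t)=\log\sum_ja_je^{\lambda t\langle v,Z_j\rangle},\qquad a_j\ge0.$$
Each is convex, and its derivative stays in an interval of length $\lambda\sqrt d$. Hence
$$\int_{\mathbb R}|G(t+s)+G(t-s)-2G(t)|\,dt=s^2\int_{\mathbb R} G''\le\lambda\sqrt d\,s^2.$$
Integrating over the lines that meet the unit cube gives
$$\int_B\big|F(z+\delta v/2)+F(z-\delta v/2)-2F(z)\big|\,dz\le C\lambda\delta^2.\tag{5}$$

Let $T$ consist of the points of $B$ within $\delta/10$ of $\delta\mathbb Z^d$ and at least $\delta$ from $\partial B$. Then $\mathrm{vol}(T)\ge c\ell^d$. For $z\in T$ we have $p_1(z)=1/8$ and $p_1(z\pm\delta v/2)=1/16$. If $\hat p_{\Lambda,1}$ is within $1/100$ of $p_1$ at all three points, the integrand in (5) exceeds $1/2$.

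When $\lambda\delta^2/\ell^d$ is below a small constant, (5) allows this on at most half of $T$. The error then exceeds $1/100$ on a subset of $B$ of volume at least $\mathrm{vol}(T)/6$, so $\mathrm{Br}\ge ca\ell^d$. ∎

### A.3 Proof of Lemma 3.3

**Counting points.** Ellipsoids have finite VC dimension. By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-1/n$ the number $N(E)$ of observations in every ellipsoid $E$ satisfies
$$\tfrac12n\,\mathbb P\{Z\in E\}-C\log n\le N(E)\le2n\,\mathbb P\{Z\in E\}+C\log n.\tag{6}$$
Condition on positions $Z_1,\dots,Z_n$ satisfying (6).

Fix $\Lambda\succeq h^{-2}I$. Let $r_0$ be the radius of $A$, and put $V(r)=\mathrm{vol}\{x:|x|_\Lambda\le r,\ |x|\le r_0\}$. This function is continuous and nondecreasing. By scaling,
$$V(tr)\le t^dV(r)\ \ (t\ge1),\qquad\mathrm{vol}\{x:|x|_\Lambda\le r,\ |x|\le\sqrt d\}\le CV(r).\tag{7}$$
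For $z\in A$, the count $N(z,r)=\#\{j:|Z_j-z|_\Lambda\le r\}$ therefore satisfies
$$cnV(r)-C\log n\le N(z,r)\le CnV(r)+C\log n.\tag{8}$$

**The mean error.** Since $\Lambda\succeq h^{-2}I$, there is $r\ge1$ for which $V(r)$ equals the volume of a Euclidean ball of radius $h$. Then $N(z,r)\ge cnh^d$, and $N(z,tr)\le Ct^dnh^d$ for $t\ge1$. The observations with $tr<|Z_j-z|_\Lambda\le(t+1)r$ have total weight at most $C(t+1)^de^{-(t^2-1)/2}$. So at least half the weight lies on at most $Cnh^d$ observations, and
$$\sum_jW_j^\Lambda(z)^2\ge c/(nh^d).$$

Put $X=\sum_jW_j^\Lambda(z)(\mathbf 1\{Y_j=1\}-p_1(Z_j))$. The label variances are bounded below, so $\mathbb EX^2\ge c\sum_jW_j^2$, while $\mathbb EX^4\le C(\sum_jW_j^2)^2$. Hölder's inequality gives
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c(nh^d)^{-1/2}.$$
Since $X$ is centered, $\mathbb E|X+a|\ge\frac12\mathbb E|X|$ for every constant $a$. Hence $F_\Lambda=\int_A|\hat p_{\Lambda,1}-p_1|$ has mean at least $c(nh^d)^{-1/2}$.

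**Concentration.** Closer points have larger weights, so $W_j^\Lambda(z)\le1/N(z,|Z_j-z|_\Lambda)$. Write $V_j(z)=V(|Z_j-z|_\Lambda)$. By (8), $W_j^\Lambda\le C/(nV_j)$ wherever $V_j\ge C\log n/n$. By (7), $\mathrm{vol}\{z\in A:V_j(z)\le t\}\le Ct$. Summing over dyadic ranges of $V_j$ gives $\int_AW_j^\Lambda\le C\log n/n$.

This integral bounds the effect of label $j$ on $F_\Lambda$. McDiarmid's inequality yields
$$\mathbb P\{F_\Lambda<\mathbb EF_\Lambda-t\}\le e^{-cnt^2/\log^2n}.\tag{9}$$

**Uniformity in $\Lambda$.** We use the sampling argument of Dudley (1978). Measure the distance between two matrices by the average of $|W^\Lambda(z)-W^{\Lambda'}(z)|_1$ over $A$. Suppose $J\ge2$ matrices are pairwise more than $1/n$ apart. A uniform point of $A$ separates a given pair by more than $1/(2n)$ with probability at least $1/(4n)$. By a union bound, some set of at most $Cn\log J$ points separates every pair in this way.

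At each such point, the exponents $\theta_j=-|z-Z_j|^2_\Lambda/2$ are linear in $\Lambda$. Record the signs of $\theta_j-\theta_l-a$ for all $j,l$ and all $a\in n^{-2}\mathbb Z\cap[-n,n]$. These signs identify a largest weight. They also determine each ratio to that weight within a factor $e^{1/n^2}$, unless the ratio is at most $e^{-n}$. So they determine $W^\Lambda(z)$ within $1/(2n)$ in $\ell^1$, and the $J$ matrices have distinct sign patterns.

A family of $L$ affine functions on $\mathbb R^{d^2}$ has at most $(2L+1)^{d^2}$ sign patterns. Thus $J\le(Cn^6\log J)^{d^2}$, which gives $\log J\le C\log n$.

Apply (9) with $t=Cn^{-1/2}\log^{3/2}n$ to a maximal separated subset of $\{\Lambda\succeq h^{-2}I\}$. Passing from this subset to any other such matrix changes $F_\Lambda$ by at most $1/n$. Both errors are $o((nh^d)^{-1/2})$ because $h\le\log^{-2}n$. ∎

### A.4 Proof of Theorem 3.4

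Part (b) follows from Lemma 3.1 and the range of $\rho$.

For (a), fix a smooth probability density $\chi_A$ supported in $(0,1/2)^d$ and positive on $2A$. Fix a smooth $\chi_B\ge0$ supported in $(1/2,1)^d$ and equal to $1$ on a cube $B$. Put $\delta=(M\rho)^{1/\alpha}$ for a large constant $M$, and let
$$g=\Big(1-\delta^\alpha\!\int\chi_B\Big)\chi_A+\delta^\alpha\chi_B.$$
Set $p_1=1/2$ on the support of $\chi_A$ and $p_1(z)=(1+u(z/\delta))/16$ elsewhere. The other classes share $1-p_1$ equally. The $C^\alpha$ norm of $\delta^\alpha\chi_Bu(\cdot/\delta)$ is bounded uniformly for $\delta\le1$, so this distribution lies in $\mathcal P_\alpha$.

For any predictor $q$, conditioning on $q(Z)$ gives
$$\mathrm{Cal}(q)\ge\mathbb E\big[(p_1-q_1)\,\mathrm{sign}(\tfrac12-q_1)\,\mathbf 1\{q_1\ge\tfrac14\}\big].$$
Where $p_1=1/2$, the integrand is at least $|q_1-p_1|-4(q_1-p_1)^2$. Where $p_1\le1/8$, it is at least $-8(q_1-p_1)^2$. Therefore
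$$\mathrm{Cal}(q)\ge c\int_A|q_1-p_1|\,dz-8\,\mathrm{Br}(q).\tag{10}$$

For large $M$, Lemma 3.2 shows that $\mathrm{Br}(\hat p_\Lambda)\le\rho$ forces $\Lambda\succeq(C\delta)^{-2}I$. Apply Lemma 3.3 with $h=C\delta$. With probability at least $1-C/n$, all such $\Lambda$ satisfy
$$\mathrm{Cal}(\hat p_\Lambda)\ge c(n\rho^{d/\alpha})^{-1/2}-8\rho.$$
The second term is at most half the first when the constant in the upper limit on $\rho$ is small. ∎

## B Proofs for the Tuned Bandwidth

### B.1 Comparing Leave-One-Out Loss with Test Loss

We need one auxiliary estimate. Its proof uses the dyadic decomposition of Bousquet, Klochkov and Zhivotovskiy (2020). Let $\mathcal H$ be the expected tuning loss of the true posterior $p$.

**Lemma B.1.** For every distribution and either tuning loss, there is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le Cn^{-1/2}\log^4n$ such that, for all $b>0$,
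$$\mathrm{Br}(\hat p_{\hat b})\le2(\mathrm{CV}(b)-\mathcal H)+\Delta.$$

*Proof.* Use the parameter $t=1/(2b^2)\in[0,\infty)$. For a continuous function of $t$, let $\|f\|$ be $|f_0|$ plus its total variation.

Take a query $\xi=(z,y)$ and a nonempty $S\subset[n]$, and let $\hat p^S$ be the classifier built from $S$. Define $f_t(\xi;S)$ as $-\log(\hat p^S_y(z)+1/n)$ for log-loss tuning, and as $|\hat p^S(z)-e_y|_2^2$ for Brier tuning. Put $f_t(\xi;\emptyset)=0$. We first show that
$$\|f(\xi;S)\|\le M,\qquad\sum_{j\in S}\|f(\xi;S)-f(\xi;S\setminus j)\|\le M,\qquad M=C\log^3n.\tag{11}$$

*Log loss.* Let $d_j=|z-Z_j|^2$. The loss is a difference of two functions of the form
$$\log\sum_{j\in S}c_j\exp\big(-t(d_j-\min_{l\in S}d_l)\big),$$
one with $c_j=1$ and one with $c_j=\mathbf 1\{Y_j=y\}+1/n$. Both are nonincreasing with values in $[-\log n,\log2n]$, so both have norm at most $C\log n$.

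Split $S$ into two groups according to whether $Y_j=y$, and rank each group by distance. Deleting a point of rank one changes either function by at most $C\log n$ in norm. Deleting a point of rank $r\ge2$ changes it by $-\log(1-w_j(t))$, where $w_j$ is that point's normalized weight in the sum. Here $w_j\le1/r$, and $w_j$ is unimodal because $\log w_j$ is concave. The change therefore has norm at most $6/r$. Summing proves (11).

*Brier score.* The weight of the $r$th nearest point is likewise unimodal and at most $1/r$. Thus $\sum_j\|w_j\|\le C\log n$, which also bounds the norm of each coordinate of $\hat p^S$. Now (11) follows from $\|ff'\|\le3\|f\|\|f'\|$ and the identity $\hat p^S-\hat p^{S\setminus j}=w_j(e_{Y_j}-\hat p^{S\setminus j})$, valid for $|S|\ge2$.

*A maximal inequality.* Let $P$ denote expectation over a fresh query. For a fixed family $h_t$ and i.i.d. $\xi_i$,
$$\mathbb E\sup_t\Big|\sum_{i\le k}(h_t(\xi_i)-Ph_t)\Big|\le4\big(kP\|h\|^2\big)^{1/2}.\tag{12}$$
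To see this, first symmetrize with random signs, at the cost of a factor $2$. Write $h_t(\xi_i)=\|h(\xi_i)\|\,\mathbb E[\sigma_i\mathbf 1\{T_i\le t\}]$. Here $T_i$ is drawn from the normalized variation measure, including an atom for $h_0(\xi_i)$ at zero, and $\sigma_i$ is the corresponding sign. Move this expectation outside the supremum and order the $T_i$. Doob's $L^2$ inequality for the signed partial sums gives (12).

*Dyadic decomposition.* Halve $[n]$ repeatedly, as evenly as possible, until only singletons remain. For a block $I$ with parent $I'$, put
$$h^I=f(\cdot\,;[n]\setminus I)-f(\cdot\,;[n]\setminus I').$$
By (11) and exchangeability, deleting one specified index from $S$ changes $f$ by at most $M/|S|$ in expected norm. Also $\|h^I\|\le2M$ and $|I'|\le3|I|$. Treating $|I'|\le n/2$ and $|I'|>n/2$ separately gives
$$\mathbb EP\|h^I\|^2\le CM^2|I|/n.$$

The function $h^I$ is independent of the observations in $I$, so (12) applies conditionally. The functions $h^I$ with $I\ni i$ sum to $f(\cdot\,;[n]\setminus i)$. With $\xi_i=(Z_i,Y_i)$, we obtain
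$$\mathbb E\sup_t\Big|\sum_i\big[f_t(\xi_i;[n]\setminus i)-Pf_t(\cdot\,;[n]\setminus i)\big]\Big|\le\sum_I\frac{CM|I|}{\sqrt n}\le CM\sqrt n\log n.$$
By (11), replacing every $Pf_t(\cdot\,;[n]\setminus i)$ by $Pf_t(\cdot\,;[n])$ costs at most $M$ in total. The leave-one-out average of $f_t$ is at most $\mathrm{CV}$. At the tuned value $\hat t$, therefore,
$$Pf_{\hat t}(\cdot\,;[n])\le\mathrm{CV}(b)+1/n+\Delta'\quad\text{for all }b,$$
where $\Delta'\ge0$ and $\mathbb E\Delta'\le Cn^{-1/2}\log^4n$.

For Brier tuning, the left side equals $\mathcal H+\mathrm{Br}(\hat p_{\hat b})$. For log-loss tuning, it equals $\mathcal H+\mathrm{Log}(q)-\log(1+K/n)$, where $q_k=(\hat p_{\hat b,k}+1/n)/(1+K/n)$. In that case (1) gives $\mathrm{Br}(\hat p_{\hat b})\le2\,\mathrm{Log}(q)+C/n$. Take $\Delta=2\Delta'+C/n$. ∎

### B.2 Proof of Theorem 3.5

Let $\Omega'$ be the event that every class occurs at least twice. Its complement has exponentially small probability. On $\Omega'$, every leave-one-out sample contains all classes. Losses are nonnegative, so Lemma 3.1 for $n-1$ observations and (1) give
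$$\mathbb E[\mathbf 1_{\Omega'}\mathrm{CV}(b_{\rm score})]\le\mathcal H+Cn^{-\alpha/(\alpha+d)}.$$
Use Lemma B.1 on $\Omega'$ and $\mathrm{Br}\le2$ off it. Since $\alpha/(\alpha+d)\le2/5$, the term $\mathbb E\Delta$ is negligible, and
$$\mathbb E\,\mathrm{Br}(\hat p_{\hat b})\le C_0n^{-\alpha/(\alpha+d)}\quad\text{on }\mathcal P_\alpha.\tag{13}$$
The upper bound follows from (1).

For the lower bound, apply Theorem 3.4(a) with $\rho=2C_0n^{-\alpha/(\alpha+d)}$, where we may assume $C_0\ge1$. By Markov's inequality, $\mathrm{Br}(\hat p_{\hat b})\le\rho$ with probability at least $1/2$. With probability at least $1/2-C/n$, therefore, $\mathrm{Cal}(\hat p_{\hat b})\ge cn^{-\alpha/(2\alpha+2d)}$. ∎

### B.3 Proof of Theorem 3.6

For $j\ge j_0$, with $j_0$ large, choose cubes $B_j$ of side $\ell_j=j^{-2}$ whose doubles are disjoint and lie in $(1/2,1)^d$. Let $\chi_j$ be rescaled copies of one smooth nonnegative bump, equal to $1$ on $B_j$ and supported in its double. Put $\delta_j=2^{-j}$, $a_j=\delta_j^2/j$ and
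$$g=\Big(1-\sum_ja_j\!\int\chi_j\Big)\chi_A+\sum_ja_j\chi_j.$$
Set $p_1=1/2$ on the support of $\chi_A$ and $p_1(z)=(1+u(z/\delta_j))/16$ on the support of $\chi_j$. The other classes share $1-p_1$ equally.

The $j$th summand of each $g_k$ has $C^2$ norm $O(1/j)$. The supports are disjoint, so the series converges in $C^2$. The distribution is thus twice continuously differentiable and lies in $\mathcal P_2$. Lemma 3.1 gives the claim about the prescribed bandwidth.

By (13), with probability tending to one,
$$\mathrm{Br}(\hat p_{\hat b})\le\rho_n:=n^{-2/(d+2)}\log n.$$
Choose the largest $j$ with $ca_j\ell_j^d>\rho_n$, where $c$ comes from Lemma 3.2. Then $j\asymp\log n$, and that lemma gives
$$\hat b\le h:=C\delta_j\ell_j^{-d/2}=n^{-1/(d+2)+o(1)}.$$
Inequality (10) holds for this distribution too. Together with Lemma 3.3 and (1), it gives
$$c(nh^d)^{-1/2}-8\rho_n\le\mathrm{Cal}(\hat p_{\hat b})\le\sqrt{K\rho_n}.$$
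Both sides are $n^{-1/(d+2)+o(1)}$.

Finally, apply Lemma 3.3 at $h'=n^{-1/(d+2)}/\log n$. If $\hat b\le h'$, the Cauchy–Schwarz inequality would give $\mathrm{Br}(\hat p_{\hat b})\ge c/(nh'^d)>\rho_n$. Hence $\hat b>h'$ with probability tending to one. ∎

### B.4 Proof of Theorem 3.7

Let $\varphi(x)=e^{-|x|^2/2}$, and let $z_0$ be the center of the cube. For a large constant $M$, put
$$s=Mn^{-1/(2\alpha+2d)},\qquad p_1(z)=\tfrac12+s^\alpha\varphi((z-z_0)/s),\qquad\tau=s^{2\alpha+d}.$$
The $\alpha$-Hölder seminorm of $p_1$ is at most $1$, and $p_1\to1/2$ uniformly. So the class densities are as required. Note that
$$1/(ns^d)=M^{-2\alpha-2d}\tau,\qquad\log^2n/n=o(\tau),\qquad\tau=o(n^{-1/2}).$$
We show that $\hat b\asymp s$ and that such bandwidths are miscalibrated at the peak.

**The tuning criterion.** Put $h=n^{-2/(3d)}$ and $N_b=n\min(b,1)^d$. On the event (6), we have $\sum_j\varphi((z-Z_j)/b)\asymp N_b$ for all $z$ in the cube and all $b\ge h$. Let $W$ be the matrix of leave-one-out weights. It has zero diagonal and row sums $1$, and
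$$W_{ij}\asymp\varphi((Z_i-Z_j)/b)/N_b\qquad(i\ne j).\tag{14}$$
Its column sums are therefore bounded, so $\|W\|_{\rm op}\le C$. Also $\|W\|_F^2\asymp n/N_b$.

Write $\mathbf p=(p_1(Z_i))_i$ and $\varepsilon_i=\mathbf 1\{Y_i=1\}-\mathbf p_i$. The bias vector is $\beta=W\mathbf p-\mathbf p$, and the leave-one-out error vector is $r=\beta+W\varepsilon$. With $\omega_i=1/(\mathbf p_i(1-\mathbf p_i))$, define
$$Q=\frac{|r|^2}n,\qquad T=\frac1n\sum_i\omega_i\varepsilon_ir_i,\qquad R(b)=\mathbb E[Q\mid Z_1,\dots,Z_n]\asymp\frac{|\beta|^2}n+\frac1{N_b}.$$

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. For independent centered $\varepsilon_i\in[-1,1]$, a matrix $U$ and $x\ge1$,
$$\mathbb P\{|\varepsilon^\top U\varepsilon-\mathbb E\,\varepsilon^\top U\varepsilon|>x\|U\|_F\}\le2e^{-cx}.$$
Given the positions, each of $nT$ and $n(Q-R)$ is a centered quadratic form plus a linear form in $\varepsilon$. For $T$, this uses $W_{ii}=0$. The coefficient norms are at most $C(\|W\|_F+|\beta|)\le C\sqrt{nR}$. Combining the displayed bound with Hoeffding's inequality gives
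$$|T|+|Q-R|\le C\log n\sqrt{R/n}$$
with probability at least $1-n^{-4}$.

Apply this on a grid of spacing $1/n$ in $t=1/(2b^2)\in[0,1/(2h^2)]\subset[0,n]$. Each row of $W$ is $d$-Lipschitz in $t$ for the $\ell^1$ norm, so $T,Q,R$ change by $O(1/n)$ between grid points. Thus for any fixed $\zeta>0$, with probability tending to one,
$$|T|+|Q-R|\le\zeta R+C_\zeta\log^2n/n\quad\text{for all }b\ge h.$$

Let $L^*=-n^{-1}\sum_i\log p_{Y_i}(Z_i)$. Then $\mathrm{CV}(b)-L^*=-n^{-1}\sum_i\log(1+\omega_i\varepsilon_ir_i)$, where $1\le|\omega_i\varepsilon_i|\le4$. Since $-\log(1+x)\ge-x+cx^2$ on $[-1,4]$,
$$\mathrm{CV}(b)-L^*\ge cR(b)-C\log^2n/n\quad\text{for all }b\ge h.\tag{15}$$
Now fix $\theta\in(0,1)$. At $b=\theta s$, Hoeffding's inequality gives $\max_i|r_i|\le1/8$ with probability tending to one. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mathrm{CV}(\theta s)-L^*\le CR(\theta s)+C\log^2n/n.\tag{16}$$
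The constants in (15) and (16) do not depend on $\theta$ or $M$.

**Locating $\hat b$.** Put $\varphi_i=\varphi((Z_i-z_0)/s)$. If $b\ge C_1s$ with $C_1$ large, (14) gives $\sum_jW_{ij}\varphi_j\le CN_s/N_b\le1/4$ for every $i$. At least $cns^d$ observations have $\varphi_i\ge1/2$. Hence $R(b)\ge c\tau$ for all $b\ge C_1s$.

At $b=\theta s$, Jensen's inequality and (14) give
$$\frac{|\beta|^2}n\le\frac{Cs^{2\alpha}}{nN_b}\sum_{i\ne j}\varphi((Z_i-Z_j)/b)\,(\varphi_i-\varphi_j)^2.$$
Because $\|\varphi(\cdot+x)-\varphi\|_{L^2}\le C|x|$, the right side has mean at most $C\theta^2\tau$. With probability at least $0.9-o(1)$, therefore,
$$R(\theta s)\le C(\theta^2+\theta^{-d}M^{-2\alpha-2d})\tau.$$
Choose $\theta$ small and then $M$ large. Comparing (15) with (16) excludes $\hat b\ge C_1s$. Since $R(b)\ge c/N_b$, the same comparison excludes $h\le\hat b\le c_1s$ for a small constant $c_1$.

It remains to exclude $\hat b<h$. We have $L^*-\mathcal H=O_P(n^{-1/2})$. Lemma B.1 and (16) then give $\mathrm{Br}(\hat p_{\hat b})\le n^{-1/2}\log^5n$ outside a further event of vanishing probability. By Lemma 3.3, $\hat b<h$ would give $\mathrm{Br}(\hat p_{\hat b})\ge cn^{-1/3}$. Thus $c_1s\le\hat b\le C_1s$ with probability at least $0.9-o(1)$.

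**Miscalibration at the peak.** Apply Bernstein's inequality on a polynomially fine grid in $(z,b)$. The kernel has polynomially bounded derivatives in this range, so with probability tending to one,
$$|\hat g_{b,k}(z)-\mathbb E\hat g_{b,k}(z)|\le C\sqrt{\log n/(nb^d)}\tag{17}$$
for all $z$ in the cube and all $b\in[c_1s,C_1s]$. The right side is $o(s^\alpha)$.

The population denominator $\int_{[0,1]^d}\kappa_b(z-z')\,dz'$ is bounded below on the cube. It tends to $1$ uniformly on $|z-z_0|\le1/4$, and elsewhere the smoothed peak is $o(s^\alpha)$. Put $x=(z-z_0)/s$, $v=1+(\hat b/s)^2$ and $\gamma=v^{-d/2}\in[c,1-c]$. Gaussian convolution gives, uniformly on the cube,
$$\hat p_{\hat b,1}(z)=\tfrac12+s^\alpha\big(\gamma\,\varphi(x)^{1/v}+o(1)\big).$$

For a small constant $\zeta>0$, let $E$ be the part of the cube where $\hat p_{\hat b,1}>\frac12+(1-\zeta)\gamma s^\alpha$. It contains a neighborhood of $z_0$. On $E$ we have $\varphi(x)\ge(1-2\zeta)^v$, so
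$$p_1-\hat p_{\hat b,1}\ge s^\alpha\big((1-2\zeta)^v-\gamma-o(1)\big)\ge cs^\alpha.$$
Membership in $E$ is determined by the prediction. Averaging over $E$ gives $\mathrm{Cal}_\infty(\hat p_{\hat b})\ge cs^\alpha$.

At $b=(\log n/n)^{1/(2\alpha+d)}$, the same Bernstein argument gives (17), with right side $O(b^\alpha)$. The population ratio differs from $p_1$ by $O(b^\alpha)$, by Hölder continuity and the lower bound on its denominator. This proves the last assertion. ∎

## C Proof of Theorem 3.8

Work on $\Omega$, and fix $z$ and $k$. Write $f=g_k(z)$, $v=\hat g_{b_{\rm score},k}(z)$, $w=\hat g_{b_{\rm cal},k}(z)$ and $x=\tilde g_k(z)$. Let $I$ be the clipping interval. We claim that
$$D(f,x)\le D(f,v)+\eta|w-f|,\qquad|x-f|\le|w-f|+\frac4\eta D(f,v).\tag{18}$$

Convexity gives $D(f,x)-D(f,v)\le(x-f)(x-v)/x$, and $|x-v|/x\le\eta$. The point $x$ lies between $v$ and $w$. If $(x-f)(x-v)>0$, it therefore also lies between $f$ and $w$, so $|x-f|\le|w-f|$. This proves the first inequality.

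Projection onto $I$ is $1$-Lipschitz, so $|x-f|\le|w-f|+\mathrm{dist}(f,I)$. If $f\notin I$, then $|f-v|\ge\eta\max(f,v)/2$, and
$$D(f,v)\ge\frac{(f-v)^2}{2\max(f,v)}\ge\frac\eta4|f-v|\ge\frac\eta4\,\mathrm{dist}(f,I).$$
This proves the second.

Integrate (18) and apply Lemma 3.1, (4) and (1). The contribution of $\Omega^c$ to the calibration error is exponentially small, so
$$\mathbb E[\mathbf 1_\Omega\mathrm{Log}(\tilde p)]\le C(b_{\rm score}^\alpha+\eta b_{\rm cal}^\alpha),\qquad\mathbb E\,\mathrm{Cal}(\tilde p)\le C(b_{\rm cal}^\alpha+b_{\rm score}^\alpha/\eta).$$
Substituting $\eta=(b_{\rm score}/b_{\rm cal})^\alpha$ completes the proof. ∎
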